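# How Many Experts Does Node-wise Filtering Need? A Kadison–Singer Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-wise filtering gives every node of a graph its own spectral filter. Node-MoE replaces these filters by $m$ shared, smoothed experts, of which a gate activates $k$ at each node. We determine how much this replacement loses in operator norm. Over all graphs and all smooth node-wise filters, the optimal worst-case error is
$$\Theta\Big(\frac1{\sqrt m}+\frac1{k\log m}\Big),$$
with no dependence on graph size. Thus $\Theta(\sqrt m/\log m)$ active experts are necessary and sufficient to match soft gating. The saving requires coordination between distant nodes: with a constant receptive field, the optimal error is $\Theta\big((k\log(em/k))^{-1/2}\big)$. It also requires rough experts: if they must be as smooth as the filters they replace, the optimal error is $\Theta(1/\sqrt{\log m})$ for every $k$. The optimal gate comes from the Marcus–Spielman–Srivastava theorem, and the lower bounds hold on unweighted graphs of degree at most four.

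## 1 Introduction

Spectral graph neural networks usually apply one filter to the whole graph. When homophilic and heterophilic nodes coexist, different nodes can benefit from different filters [1, 5, 6]. A separate filter for every node is expensive, so practical models share a small bank. Node-MoE, proposed by Han et al. [1], combines a bank of Chebyshev experts with a gate that reads each node's neighborhood, a Top-K variant of that gate, and a loss that keeps the experts smooth. Its theory treats two node patterns whose identities are known. It does not say how well the architecture can imitate node-wise filtering in general.

One might try to approximate each node's frequency response separately. A small example shows the difficulty. Let $T_t$ be the Chebyshev polynomials, and consider a long cycle. Suppose that the filter at node $i$ is off by $\delta T_i$, for $1\le i\le N$. Every frequency response is then accurate to within $\delta$. Yet a unit spike at node $0$ produces an error of $\delta/2$ at all $N$ nodes, for a total of $\delta\sqrt N/2$. Had all nodes made the same error, the total would have been at most $\delta$. The quality of a gate therefore depends on how the errors of different nodes fit together.

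**Present work.** We ask how many experts, how many active experts, and how much roughness are needed to imitate every smooth node-wise filter. We construct one bank that serves all graphs, together with a gate that keeps the errors from aligning. We prove that its rate is optimal, except in one window of the roughness parameter, even against experts fitted to the graph. We also prove that approximating each node separately needs quadratically more active experts, up to logarithms.

## 2 Preliminary

**Notations.** Graphs are finite and undirected. The normalized adjacency matrix $\tilde{\mathbf A}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ has spectrum in $[-1,1]$. We write $\|\cdot\|$ for the Euclidean and operator norms. Logarithms are natural unless a base is shown, and $\lesssim$ hides an absolute constant.

**Filters.** A filter is a real polynomial $f=\sum_{t\ge0}c_t(f)T_t$ of any order, acting as $f(\tilde{\mathbf A})$. For a family $F=(f_i)$ with one filter per node, $\mathbf W_F$ is the matrix whose $i$-th row is the $i$-th row of $f_i(\tilde{\mathbf A})$.

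**Smoothness.** The smoothing loss of [1] is $L_s(f)=\sum_{j=1}^K|f(x_j)-f(x_{j-1})|^2$. For a filter of order $K$, we take $x_0,\dots,x_K$ to be the Chebyshev nodes, at which the ChebNetII experts [8] are parametrized. Define
$$\|f\|_S^2=\sum_{t\ge0}(t+1)^2c_t(f)^2 .$$
Appendix C shows that, for every $K$,
$$\tfrac12\|f\|_S^2\le c_0(f)^2+(K+1)L_s(f)\le5\|f\|_S^2. \tag{1}$$
The filters $\psi_t=T_{t-1}/t$, $t\ge1$, are orthonormal for this norm. We write $f=\sum_{t\ge1}f[t]\psi_t$.

### 2.1 The Approximation Problem

We study the filtering stage of the model, with all experts acting on a common input.

**Definition 1.** A *target* is a family $F=(f_i)$ with $\|f_i\|_S\le1$. A *bank of roughness $R$* is a list of filters $h=(h_1,\dots,h_m)$ with $\|h_o\|_S\le R$. A *Top-$k$ gate* $g$ gives each node a probability vector $g_i\in\mathbb R^m$ with at most $k$ nonzero entries. Put
$$\operatorname{err}=\Big\|\mathbf W_F-\sum_{o=1}^m\operatorname{diag}(g_{\cdot o})\,h_o(\tilde{\mathbf A})\Big\|,\qquad \mathcal E(m,k,R)=\inf_h\ \sup_{\mathcal G,F}\ \min_g\ \operatorname{err}.$$
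A gating rule on a graph $\mathcal G$ is *$r$-local* if $g_i$ depends on $F$ only through the filters within $r$ hops of $i$. It may depend arbitrarily on $\mathcal G$ and $i$. Put
$$\mathcal E_r(m,k,R)=\inf_h\ \sup_{\mathcal G}\ \inf_{r\text{-local rules}}\ \sup_F\ \operatorname{err}.$$

Soft gating is the case $k=m$. We use the operator norm because one gate serves all feature channels. An $r$-local rule models an $r$-hop gating network whose input at each node reveals that node's ideal filter. Note that $\operatorname{err}=\|\mathbf W_\rho\|$, where $\rho_i=f_i-\sum_og_{io}h_o$ is the *residual* at node $i$.

### 2.2 Analysis of the Approximation Error

**Theorem 1.** *For all $m\ge2$, $1\le k\le m$, $R\ge1$ and integers $r\ge0$, the following hold.*

*1. For unrestricted gates,*
$$\frac1{\sqrt m}+\frac1{k\log m}+\frac1{R\sqrt{\log m}}\ \lesssim\ \mathcal E\ \lesssim\ \frac1{\sqrt m}+\frac1{k\log m}+\frac1{R\sqrt{\log(e+m/R^2)}}.$$
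*The value of $\mathcal E$ is unchanged if the bank may depend on the graph and the target.*

*2. For $r$-local gates, with $\nu=k\log(em/k)$,*
$$\frac1{\sqrt{(r+1)\nu}}+\frac1{R\sqrt{\log m}}\ \lesssim\ \mathcal E_r\ \lesssim\ \frac1{\sqrt\nu}+\frac1{R\sqrt{\log(e+m/R^2)}}.$$

*All lower bounds use only simple unweighted graphs of maximum degree four.*

Appendix A contains the proof. The two sides agree up to constants when $R\le m^{0.49}$ or $R\ge\sqrt m$, with $r$ bounded in part 2. The second range includes experts of unrestricted roughness. Between these ranges, the terms involving $R$ differ by a factor $O(\sqrt{\log m})$.

## 3 The Proposed Method

The upper bound faces two difficulties. The residuals must not align, on a graph of any size. Moreover, each node must handle about $m$ coordinates of its filter, although its choice of experts carries only about $k\log m$ bits. We address both by making the residuals random, with one covariance bound shared by all nodes. The lemmas of this section are proved in Appendix B.

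### 3.1 Gating Model

Say that a random filter $\rho$ is *dominated* by a sequence $\sigma=(\sigma_t)_{t\ge1}$ if
$$\mathbb E\Big(\sum_t\rho[t]\,y_t\Big)^2\le\sum_t\sigma_t^2y_t^2\quad\text{for all real sequences }y. \tag{2}$$
Let $\eta(\sigma)=\big(\sum_t\sigma_t^2/t^2\big)^{1/2}$.

**Lemma 1.** *On any graph, let the residuals $\rho_i$ be independent, finitely supported, and dominated by the same $\sigma$. Then $\mathbb E\|\mathbf W_\rho\mathbf x\|^2\le\eta(\sigma)^2\|\mathbf x\|^2$ for each signal $\mathbf x$. Moreover, $\|\mathbf W_\rho\|\le2\eta(\sigma)$ with positive probability.*

The gate selects one such joint outcome. This is the only step that coordinates different nodes.

### 3.2 Expert Models

We design the experts one band of coordinates at a time. A *code* for a band $I$ consists of a finite set of filters, a sequence $\sigma$, and an encoder. The encoder maps each $f$ with $\|f\|_S\le1$ to a finitely supported random convex combination $\hat f$ of these filters, such that $\sum_{t\in I}f[t]\psi_t-\hat f$ is dominated by $\sigma$.

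The *size* of a code is its number of filters, and its *roughness* is their largest norm. Its *sparsity* is the largest number of filters in one combination, and its *error* is $\eta(\sigma)$. The values stated below are upper bounds.

**Lemma 2 (low orders).** *For integers $d,q\ge1$, the band $[1,d]$ has codes of error $1/d$ with either*

*(a) size $2^{9d}$, sparsity $1$ and roughness $2$, or*

*(b) size $5d\,2^{18d/q}$, sparsity $q+1$ and roughness $2\sqrt q$.*

*It also has deterministic codes of error $d^{-1/2}$ with these parameters, and with roughness $1$ in case (a).*

**Lemma 3 (high orders).** *There is an absolute constant $C_0$ such that, for integers $1\le a<b$, $1\le s\le b$ and $q\ge1$, the band $(a,b]$ has a code of size $bC_0^s$, sparsity $q$, roughness $C_0\sqrt{b/s}$ and error $C_0/\sqrt{aqs}$.*

The error in Lemma 3 does not depend on $b$, so a few active experts can cover a very long band. In the norm $\|\cdot\|_S$, the filter that a node receives may be far from its target. Lemma 1 needs only the covariance bound.

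### 3.3 Top-K Gating

Codes can be combined in three ways.

- **Union.** Given up to three codes for disjoint bands, multiply all filters by the number of codes and average the encodings. Sizes and sparsities add, and the largest roughness grows by a factor of at most three.
- **Sum.** Given two codes of sparsity one for disjoint bands, take all pairwise sums of their filters. Sizes multiply, roughnesses add, and the sparsity stays one.
- **Truncation.** Encode all coordinates beyond $b$ by zero. By Cauchy–Schwarz this residual is dominated by $\sigma_t=\mathbf 1_{t>b}$, so its error is at most $b^{-1/2}$.

A sum of at most four residuals, dominated by sequences $\sigma^{(j)}$, is dominated by $\sigma_t^2=4\sum_j(\sigma^{(j)}_t)^2$. Errors therefore add, up to a factor of two.

For $R\ge\sqrt m$ and $4\le k\le\sqrt m$, our bank uses Lemma 2 up to order about $k\log m$. It uses Lemma 3 from there to order about $m$, and truncates the rest.

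## 4 Consequences

The table gives the optimal errors from Theorem 1, up to constants.

| Experts and gate | Top-1 | Top-$k$ | Soft |
|---|---|---|---|
| $R\ge\sqrt m$, unrestricted gate | $1/\log m$ | $m^{-1/2}+1/(k\log m)$ | $m^{-1/2}$ |
| $R\ge\sqrt m$, $r=O(1)$ | $(\log m)^{-1/2}$ | $(k\log(em/k))^{-1/2}$ | $m^{-1/2}$ |
| $R=O(1)$, either gate | $(\log m)^{-1/2}$ | $(\log m)^{-1/2}$ | $(\log m)^{-1/2}$ |

**RQ1: How sparse can the gate be?** Accuracy $\varepsilon$ requires $m=\Omega(\varepsilon^{-2})$. With a bank of this order, $k=\Theta(\varepsilon^{-1}/\log(1/\varepsilon))$ active experts are necessary and sufficient. Top-1 gating needs $\exp(\Theta(1/\varepsilon))$ experts. The hard targets behind these statements have order only $O(m)$.

**RQ2: How much context does the gate need?** A gate of constant radius matches soft gating only if it activates a constant fraction of the bank. With Top-1 routing it needs $\exp(\Theta(\varepsilon^{-2}))$ experts. Matching soft gating with $k=O(\sqrt m/\log m)$ requires radius $\Omega(\sqrt m)$. Randomness can replace context under a weaker guarantee: by Lemma 1, independent sampling attains the upper bound of part 1 in root mean square for each fixed input.

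**RQ3: What does smoothing cost?** If the experts are as smooth as the targets, soft gating improves on Top-1 gating by only a constant factor. Both then need $\exp(\Theta(\varepsilon^{-2}))$ experts. A bank of size polynomial in $1/\varepsilon$ must have roughness $\Omega\big(\varepsilon^{-1}/\sqrt{\log(1/\varepsilon)}\big)$.

## 5 Related Works

Segarra et al. [2] study which operators a node-variant filter can implement, and Gama et al. [4] study its frequency behavior and stability. Filters have been shared across groups of nodes [3, 6], through a low-rank coefficient matrix [5], and through expert routing [1, 7, 9]. FilterMoE [7] penalizes $\sum_tt^2c_t^2$ directly, and is therefore also close to our setting. We are not aware of earlier operator-norm rates for such sharing. Recent theory for sparse mixtures [20, 21] concerns the approximation and estimation of functions, where this interaction between rows does not arise.

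For a single function with one derivative in $L^2$, the uniform approximation rates are classical: $1/m$ from an $m$-dimensional space [11] and $1/\log m$ from a list of $m$ functions [16]. Approximation from a library of subspaces is described by Temlyakov's nonlinear widths [15], and our lower bound $1/(k\log m)$ is a counting bound of that kind. Applying any deterministic method of this sort node by node gives a $0$-local gate. Part 2 of Theorem 1 limits all such methods, and part 1 goes beyond that limit. The half derivative lost between $1/m$ and $1/\sqrt m$ is familiar from Schur multipliers [17]; we show that the loss occurs on 4-regular graphs.

Our construction borrows several tools. Lemma 1 is an application of the Marcus–Spielman–Srivastava theorem [10]. Random rounding with variable-length coding [14] and one-bit sampling of Kashin coefficients [12, 22] come from distributed mean estimation. Sampling along expander walks is standard [13], and the approximation of measure-preserving maps by permutations is due to Lax [18].

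## 6 Conclusion

We determined the worst-case cost of replacing node-wise filters by a gated bank of experts. About $\sqrt m/\log m$ active experts are as good as all $m$, provided that the experts may be rough and the gate may coordinate distant nodes.

We have not closed the logarithmic gap for $m^{0.49}<R<\sqrt m$, or found the sharp dependence on a growing radius $r$. The optimal gate is shown to exist, with no claim that training finds it. The constants are not optimized, so the theorem makes no numerical prediction for the two to five experts used in [1].

# Appendix

## A Proof of Theorem 1

We use two standard facts. The maximum of $M$ centered sub-Gaussian variables with parameter $v$ has mean at most $v\sqrt{2\log M}$. A $v$-Lipschitz function of a standard Gaussian vector, once centered, is sub-Gaussian with parameter $v$.

Call a cycle *long* if its length exceeds twice the order of every filter under discussion. On such a cycle,
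$$(f(\tilde{\mathbf A})\mathbf x)_i=c_0(f)x_i+\tfrac12\sum_{t\ge1}c_t(f)(x_{i+t}+x_{i-t}). \tag{3}$$

Both parts use the following lemma. Recall that $\nu=k\log(em/k)$ satisfies $k\le\nu\le m$ and $\binom mk\le e^\nu$.

**Lemma 4.** *Let $N=\lceil100\nu\rceil$ and fix $m$ vectors in $\mathbb R^N$. For each $\omega\in\{\pm1\}^N$, let $a(\omega)$ be a linear combination of at most $k$ of them. For a standard Gaussian vector $z$,*
$$\mathbb E\max_\omega\langle\omega-a(\omega),z\rangle\ge N/2.$$

*Proof.* Partition the sign vectors into at most $e^\nu$ nonempty classes $\Omega$, so that on each class $a(\omega)$ lies in one subspace of dimension at most $k$. Each $X_\Omega=\max_{\omega\in\Omega}\langle\omega,z\rangle$ is $\sqrt N$-Lipschitz in $z$. Hence
$$N\sqrt{2/\pi}=\mathbb E\max_\Omega X_\Omega\le\max_\Omega\mathbb EX_\Omega+\sqrt{2N\nu}.$$
Fix a class that maximizes $\mathbb EX_\Omega$, and let $P$ project onto its subspace. Averaging over $Pz$ by Jensen's inequality gives
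$$\mathbb E\max_{\omega\in\Omega}\langle\omega-a(\omega),z\rangle\ge\mathbb E\max_{\omega\in\Omega}\langle\omega,z-Pz\rangle\ge\mathbb EX_\Omega-\sqrt{Nk}.$$
The right side is at least $(0.79-0.15-0.1)N\ge N/2$. ∎

### A.1 Proof of part 1 of Theorem 1

**Step 1: the upper bound.** By Lemma 1, it suffices to build a code for all coordinates with size $m$, sparsity $k$, roughness $R$ and the claimed error. The nodes then run its encoder independently.

Let $R_0$ and then $m_0$ be large absolute constants. If $m<m_0$, use the zero filter, whose error is at most $\pi/\sqrt6$. If $m\ge m_0$ and $R<R_0$, use the deterministic code of Lemma 2(a) with $d=\lfloor\frac19\log_2m\rfloor$ and truncate. Its error is $O(1/\sqrt{\log m})$, as required. If $R>\sqrt m$, replace $R$ by $\sqrt m$, which changes the claimed bound by a constant factor.

So assume $m\ge m_0$ and $R_0\le R\le\sqrt m$. Put $\ell=\log m$ and $\mu=\log(e+m/R^2)\le2\ell$. Define $\gamma\in(0,1)$ by $\max(2^{18},C_0)^\gamma=e^{1/8}$, and set
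$$s_1=\lfloor\gamma\ell\rfloor,\qquad s_2=\lceil\gamma\mu\rceil,\qquad b=\lfloor c_1R^2\mu\rfloor,\qquad b_1=\min(b,\lfloor m^{3/4}\rfloor),$$
$$q=\max\big(1,\min(\lfloor(k-1)/3\rfloor,\lfloor R\rfloor)\big),\qquad d=qs_1.$$
For a small enough absolute constant $c_1>0$,
$$C_0\sqrt{b/s_j}\le R/3\quad(j=1,2),\qquad bC_0^{s_2}\le m/3. \tag{4}$$
The first inequality holds because $s_j\ge\gamma\mu/4$. For the second, put $w=m/R^2\ge1$. Then
$$bC_0^{s_2}\le c_1C_0m\cdot\frac{(e+w)^{1/8}\log(e+w)}{w},$$
and the fraction is bounded. Take $R_0\ge36$ with $c_1R_0^2\ge2$, so that $b\gtrsim R^2\mu$. Also $d\le\ell\sqrt m\le\lfloor m^{3/4}\rfloor$ for $m\ge m_0$.

Suppose first that $k\ge4$. Use the following codes, omitting empty bands.

| Band | Code | Size | Sparsity | Error |
|---|---|---|---|---|
| $[1,d]$ | Lemma 2(b) | $5m^{7/8}$ | $q+1$ | $1/d$ |
| $(d,b_1]$ | Lemma 3, $s=s_1$ | $m^{7/8}$ | $q$ | $C_0/d$ |
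| $(b_1,b]$ | Lemma 3, $s=s_2$ | $m/3$ | $q$ | $C_0/\sqrt{qb_1}$ |

If the second band is nonempty, then $s_1\le d<b_1$. If the third is nonempty, then $b_1=\lfloor m^{3/4}\rfloor\ge\max(d,s_2,\ell\sqrt m)$. Thus the bands are disjoint and Lemma 3 applies. Each code has roughness at most $R/3$, by (4) and $2\sqrt q\le2\sqrt R\le R/3$.

The union has size at most $m$, sparsity at most $3q+1\le k$, and roughness at most $R$. Truncate beyond $\max(d,b)$. The errors that occur satisfy
$$\frac1d\lesssim\frac1{q\ell}\lesssim\frac1{k\ell}+\frac1{R\sqrt\mu},\qquad \frac1{\sqrt{qb_1}}\le\frac1{\sqrt{q\ell\sqrt m}}\le\frac1{q\ell}+\frac1{\sqrt m},\qquad \frac1{\sqrt b}\lesssim\frac1{R\sqrt\mu}.$$
This proves the bound for $k\ge4$.

If $k\le3$, then $q=1$. Use Lemma 2(a) on $[1,d]$, with size $2^{9s_1}\le m^{1/8}$. Take its sum with the code for $(d,b_1]$ and truncate the rest. The result has size at most $m$, sparsity one and roughness at most $2+R/3\le R$. Its error is $O(1/\ell+m^{-3/8}+b^{-1/2})=O(1/\ell+b^{-1/2})$, as required.

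**Step 2: the lower bound $1/\sqrt m$.** Fix a bank. We build a graph and a signal for which every expert is nearly zero on half of the nodes, while a target is not.

*The filters.* Let $N=2m$ and $\tau=(6N)^{-1/2}$. Of the $3N$ zeros of $T_{3N}$, exactly $N$ lie in $(-\frac12,\frac12)$. Call them $\xi_1,\dots,\xi_N$. For $y\in\mathbb R^N$ with $\|y\|\le1$, let $f_y$ be the polynomial of order less than $3N$ that equals $\tau y_j$ at $\xi_j$ and vanishes at the other zeros. Discrete Chebyshev orthogonality gives
$$c_0(f_y)^2+\tfrac12\sum_{t\ge1}c_t(f_y)^2=\frac{\tau^2\|y\|^2}{3N}.$$
Hence $\|f_y\|_S^2\le6N\tau^2=1$.

*A graph on two spheres.* Choose an $m$-dimensional subspace $E_1\subset\mathbb R^N$ orthogonal to the $m$ vectors $(h_o(\xi_j))_j$, and let $E_2=E_1^\perp$. Let $S_1,S_2$ be the unit spheres of their complexifications. Put $\Xi=\operatorname{diag}(\xi_j)$, and write the contraction $H=2\Xi$ in blocks $H_{ab}$ with respect to $E_1\oplus E_2$.

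A Hermitian contraction $B$ equals $(U+U^*)/2$ for the unitary $U=B+\mathrm i\sqrt{I-B^2}$. By this and the polar decomposition, there are unitaries with
$$H_{11}=\tfrac12(U_1+U_1^*),\qquad H_{22}=\tfrac12(U_2+U_2^*),\qquad H_{21}=\tfrac12(V_0+V_1),$$
where $V_0,V_1$ map $S_1$ onto $S_2$. Give $z\in S_1$ the neighbors $U_1z,U_1^*z,V_0z,V_1z$. Give $z\in S_2$ the neighbors $U_2z,U_2^*z,V_0^*z,V_1^*z$. In both cases the four neighbors average to $Hz/2=\Xi z$.

*A finite graph.* Partition each sphere into $M$ cells of equal measure whose diameters tend to zero as $M\to\infty$ [19]. Pick a point $z_v$ in each cell $v$. Each $U\in\{U_1,U_2,V_0,V_1\}$ preserves measure, so the image of any $j$ cells meets at least $j$ cells. Hall's theorem gives a bijection $\pi_U$ of cells such that $U(v)$ meets $\pi_U(v)$. Thus, uniformly in $v$,
$$z_{\pi_Uv}=Uz_v+o(1),\qquad z_{\pi_U^{-1}v}=U^*z_v+o(1).$$
The nodes are the pairs $(v,s)$ with $s\in\mathbb Z_3$. Join $(v,s)$ to $(\pi_Uv,s+1)$ for $U\in\{U_1,U_2,V_1\}$, and to $(\pi_{V_0}v,s)$, whenever these are defined. The graph is simple and 4-regular, with $n=6M$ nodes.

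*The signal.* For a node $i=(v,s)$, put $y_i=\operatorname{Re}z_v$. This vector lies in $E_a$ when $v\subset S_a$. The signals $\mathbf u_j=(y_{ij})_i$ satisfy $\tilde{\mathbf A}\mathbf u_j=\xi_j\mathbf u_j+o(1)$ entrywise. Let $\mathbf x=\sum_j\mathbf u_j$. Since $\tilde{\mathbf A}$ is stochastic,
$$(f(\tilde{\mathbf A})\mathbf x)_i=\sum_jf(\xi_j)y_{ij}+o(1),$$
uniformly over nodes and over filters of bounded order and norm.

Take the target $f_i=f_{y_i}$. At a node over $S_1$, it outputs $\tau\|y_i\|^2+o(1)$. Every expert outputs $o(1)$ there, and hence so does every gated mixture.

For $z$ uniform on $S_a$, the vector $\operatorname{Re}z$ has second-moment matrix $P_{E_a}/(2m)$. Therefore $\|\mathbf x\|^2/n\to\frac12$, and the mean of $\|y_i\|^2$ over the $n/2$ nodes of $S_1$ tends to $\frac12$. By Jensen's inequality, every gate has $\|\mathbf W_\rho\mathbf x\|^2/n\ge\tau^2/8-o(1)$. It follows that $\mathcal E\ge\tau/2=(48m)^{-1/2}$.

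**Step 3: the lower bound $1/(k\log m)$.** Fix a bank, let $N=\lceil100\nu\rceil$, and define
$$f_\omega=\tau\sum_{t=1}^N\omega_tT_t,\qquad\tau=\frac1{(N+1)\sqrt N},\qquad\omega\in\{\pm1\}^N. \tag{5}$$
Then $\|f_\omega\|_S\le1$. Apply Lemma 4 to the vectors $\tau^{-1}(c_t(h_o))_{t=1}^N$, with $a(\omega)$ a nearest $k$-term combination to $\omega$. The maximal inequality gives
$$N/2\le\sqrt{2N\log2}\ \max_\omega\|\omega-a(\omega)\|.$$
So some $\omega$ is at distance at least $0.4\sqrt N$ from every $k$-term combination. Assign $f_\omega$ to the nodes of a long cycle. By (3), for any gate, each row of $\mathbf W_\rho$ has norm at least $0.4\,\tau\sqrt{N/2}\gtrsim1/\nu\gtrsim1/(k\log m)$.

**Step 4: the lower bound $1/(R\sqrt{\log m})$.** Fix a bank and let $N=\lceil72R^2\log m\rceil$. On a long cycle with more than $6N$ nodes, let $\mathbf x$ consist of independent random signs on $J=\{2N+1,\dots,3N\}$ and zeros elsewhere. For $1\le i\le N$, put
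$$f_i=\frac1{3N^{3/2}}\sum_{j\in J}x_jT_{j-i},$$
and give the other nodes the zero filter. Since $N<j-i<3N$, this is a target. By (3), its output at each node $1\le i\le N$ is $1/(6\sqrt N)$.

Expert $o$ outputs $\frac12\sum_{j\in J}c_{j-i}(h_o)x_j$ at such a node. This is sub-Gaussian with parameter $R/(2N)$, because $\sum_{t>N}c_t(h_o)^2\le R^2/N^2$. Hence
$$\mathbb E\max_o\,(h_o(\tilde{\mathbf A})\mathbf x)_i\le\frac{R\sqrt{2\log m}}{2N}\le\frac1{12\sqrt N}.$$
Fix signs for which these $N$ maxima sum to at most $\sqrt N/12$. A convex combination cannot exceed the maximum, so every gate has $\sum_{i=1}^N(\mathbf W_\rho\mathbf x)_i\ge\sqrt N/12$. As $\|\mathbf x\|=\sqrt N$, Cauchy–Schwarz gives $\operatorname{err}\ge1/(12\sqrt N)$.

**Step 5: banks fitted to the instance.** Replacing $h$ by $h'$ changes $\operatorname{err}$ by at most $\sum_o\max_{[-1,1]}|h_o-h'_o|$. The banks of roughness $R$ are totally bounded in this metric, since the coordinates beyond $b$ change an expert uniformly by at most $R/\sqrt b$.

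Take a finite $\delta$-net of banks. For each member, choose a graph and a target on which every gate has error at least $\mathcal E-\delta$. On the disjoint union of these instances, every bank and every gate have error at least $\mathcal E-2\delta$. Thus $\sup_{\mathcal G,F}\inf_h\min_g\operatorname{err}\ge\mathcal E$, and the reverse inequality is immediate. The same argument applies within the class of simple graphs of maximum degree four. ∎

### A.2 Proof of part 2 of Theorem 1

**Upper bound.** A deterministic code defines a $0$-local rule. Its residuals have only one outcome, so the norm bound of Lemma 1 holds for that outcome. Let $\kappa=\min(k,R^2)$. It suffices to obtain error $O\big((\kappa\log(em/\kappa))^{-1/2}\big)$.

If $m<2^9$, use the zero filter. If $m\ge2^9$ and $\kappa<2^{22}$, use the deterministic code of Lemma 2(a) with $d=\lfloor\frac19\log_2m\rfloor$. Otherwise use that of Lemma 2(b) with
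$$q=\lfloor2^{-22}\kappa\rfloor,\qquad s=\lfloor\tfrac1{22}\log_2(m/q)\rfloor\ge1,\qquad d=qs.$$
Its size is $5qs2^{18s}\le q2^{22s}\le m$, its sparsity is $q+1\le k$, and its roughness is $2\sqrt q\le R$. In both cases $d\gtrsim\kappa\log(em/\kappa)$, and the error after truncation is $O(d^{-1/2})$.

**Lower bound.** The term involving $R$ follows from $\mathcal E_r\ge\mathcal E$. For the other term, fix a bank and take $N,\tau,f_\omega$ from (5). Take a long cycle whose length $n$ is a multiple of $r+1$, and fix an $r$-local rule on it.

Call every $(r+1)$-th node *marked*. Marked nodes will receive filters $f_\omega$, and the others receive zero. A marked node $i$ sees no other marked node, so its residual $\rho_{i,\omega}$ depends only on $i$ and on its own $\omega$. The Chebyshev coefficients of orders $1,\dots,N$ of this residual are $\tau(\omega-a_i(\omega))$, with $a_i$ as in Lemma 4.

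Let $\mathbf x$ be standard Gaussian, and put $Y_i=\max_\omega(\rho_{i,\omega}(\tilde{\mathbf A})\mathbf x)_i$. The variables $x_i$ and $z_t=(x_{i+t}+x_{i-t})/\sqrt2$, for $1\le t<n/2$, are independent standard Gaussians. Use (3), and average out $x_i$ and all $z_t$ with $t>N$ by Jensen's inequality. Lemma 4 then gives
$$\mathbb EY_i\ge\frac{\tau N}{2\sqrt2}\ge\frac1{3\sqrt N}.$$
Consequently,
$$\mathbb E\sum_{i\text{ marked}}Y_i^2\ge\frac{\mathbb E\|\mathbf x\|^2}{9(r+1)N}.$$
Fix $\mathbf x\ne0$ for which this inequality holds without expectations. Give each marked node its maximizing $\omega$. For this target, $\operatorname{err}\ge\big(9(r+1)N\big)^{-1/2}$. ∎

## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

We use [10, Theorem 1.4]. It states that if $\mathbf v_i$ are finitely many independent, finitely supported random vectors with $\sum_i\mathbb E\,\mathbf v_i\mathbf v_i^*=\mathbf I$ and $\mathbb E\|\mathbf v_i\|^2\le\epsilon$, then $\|\sum_i\mathbf v_i\mathbf v_i^*\|\le(1+\sqrt\epsilon)^2$ with positive probability.

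Write $\eta=\eta(\sigma)$, and assume $0<\eta<\infty$, as the other cases are trivial. The rows of $\mathbf W_\rho$ are the vectors $\mathbf v_i=\rho_i(\tilde{\mathbf A})\mathbf e_i$. By (2),
$$\mathbb E\langle\mathbf v_i,\mathbf x\rangle^2\le\sum_t\sigma_t^2\,\langle\psi_t(\tilde{\mathbf A})\mathbf e_i,\mathbf x\rangle^2 .$$
We have $\|\psi_t(\tilde{\mathbf A})\|\le1/t$. Summing over $i$ therefore gives $\sum_i\mathbb E\,\mathbf v_i\mathbf v_i^\top\preceq\eta^2\mathbf I$, which is the first claim. Summing instead over $\mathbf x$ in an orthonormal basis gives $\mathbb E\|\mathbf v_i\|^2\le\eta^2$.

By the spectral theorem, $\eta^2\mathbf I-\sum_i\mathbb E\,\mathbf v_i\mathbf v_i^\top$ is a sum of matrices $\mathbf w\mathbf w^\top$ with $\|\mathbf w\|\le\eta$. Add these deterministic vectors to the family, divide all vectors by $\eta$, and apply the theorem with $\epsilon=1$. With positive probability, $\|\mathbf W_\rho\|^2=\|\sum_i\mathbf v_i\mathbf v_i^\top\|\le4\eta^2$. ∎

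### B.2 Proof of Lemma 2

**Rounding.** For $t\le d$, let $\delta_t=t\,d^{-3/2}$, and round $f[t]$ to an adjacent integer multiple $z_t\delta_t$. The result $\hat f=\sum_{t\le d}z_t\delta_t\psi_t$ has norm at most $2$, since $\sum_t\delta_t^2\le1$.

With independent unbiased rounding, the residual is dominated by $\sigma_t=\delta_t\mathbf 1_{t\le d}$, which gives error $1/d$. With rounding toward zero, $\|\hat f\|_S\le1$. By Cauchy–Schwarz the residual is then dominated by $\sigma_t=\sqrt d\,\delta_t\mathbf 1_{t\le d}$, which gives error $d^{-1/2}$.

**Counting.** Give an integer $z$ the cost $2+2\log_2(1+|z|)$, and give a string the sum of the costs of its entries. We have $1+|z_t|\le(d/t)(2+\sqrt d\,|f[t]|)$. By $d!\ge(d/e)^d$ and concavity of the logarithm, the string $(z_1,\dots,z_d)$ costs at most
$$2d(1+\log_2e+\log_23)<9d.$$
Also $\sum_{z\in\mathbb Z}2^{-\operatorname{cost}(z)}=\frac14(\pi^2/3-1)<\frac23$. Hence at most $(2/3)^L2^B$ strings of length $L$ have cost at most $B$. Taking all possible $\hat f$ as the filters of the code proves (a).

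**Splitting.** For (b), let $B=18d/q$. Cut $[1,d]$ from left to right, each time taking the longest interval of cost at most $B$, or a single index if there is no such interval. Any two consecutive pieces together cost more than $B$. So the number $p$ of pieces satisfies $\lfloor p/2\rfloor<q/2$, which implies $p\le q$.

The code consists of $0$, the filters $\pm2\sqrt q\,\psi_t$ for $t\le d$, and the filters $2\sqrt q\,v/\|v\|_S$. Here $v=\sum_{t\in J}z_t\delta_t\psi_t\ne0$ ranges over all intervals $J\subset[1,d]$ and all integer strings on $J$ of cost at most $B$. There are $d$ starting points and at most $2\cdot2^B$ such strings, so the size is at most $1+2d+2d2^B\le5d2^B$.

The pieces $v_1,\dots,v_p$ of $\hat f$ are orthogonal, so $\sum_j\|v_j\|_S\le2\sqrt q$. For each nonzero piece, put weight $\|v_j\|_S/(2\sqrt q)$ on the filter in its direction. Put the remaining weight on $0$. This writes $\hat f$ as a convex combination of at most $q+1$ filters. ∎

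### B.3 Proof of Lemma 3

We use two known results.

- **Kashin representations [11, 12].** There is a constant $K_0$ such that, for every even $n$, there are $\phi_1,\dots,\phi_n\in\mathbb R^{n/2}$ with $\sum_j\phi_j\phi_j^\top=\mathbf I$ for which every vector of norm at most one equals $\sum_ju_j\phi_j$ with $|u_j|\le K_0/\sqrt n$.
- **Expanders [13, Section 8].** There is a constant $\Delta$ such that, for every perfect square $p$, some $\Delta$-regular multigraph on $p$ vertices has a transition matrix of norm at most $\frac12$ on mean-zero functions. A fixed power of the Margulis–Gabber–Galil graph works.

Choose $p\ge4$, a power of four, with $2b\le ps<8b$. Take a Kashin frame of $ps$ vectors. Project it onto a subspace of dimension $b-a$, which we identify with $\operatorname{span}\{\psi_t:a<t\le b\}$. Both frame properties persist on this subspace. Index the vectors as $\phi_{jv}$, with $j\le s$ and $v\le p$. Write the part of $f$ in the band as $\sum_{j,v}u_{jv}\phi_{jv}$, where $|u_{jv}|\le\alpha:=K_0/\sqrt{ps}$.

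Let $v_1,\dots,v_s$ be a stationary walk on the expander. Given the walk, draw independent signs $\epsilon_j$ with means $u_{jv_j}/\alpha$, and set
$$\zeta=p\alpha\sum_{j=1}^s\epsilon_j\phi_{jv_j}.$$
Then $\mathbb E\zeta$ is the part of $f$ in the band. The values of $\zeta$ lie in a set that does not depend on $f$ and has size at most $p(2\Delta)^s\le b(16\Delta)^s$. The frame identity gives $\|\zeta\|_S\le p\alpha\sqrt s\le K_0\sqrt{8b/s}$.

Fix $y$ in the band, and put $Y_j=p\alpha\epsilon_j\langle\phi_{jv_j},y\rangle_S$ and $\beta_j=(\mathbb EY_j^2)^{1/2}$. Then
$$\sum_j\beta_j^2=p\alpha^2\sum_{j,v}\langle\phi_{jv},y\rangle_S^2=\frac{K_0^2}s\|y\|_S^2.$$
For $j\ne j'$, the covariance of $Y_j$ and $Y_{j'}$ equals that of their conditional means given the walk. These are functions of $v_j$ and $v_{j'}$, with $L^2$ norms at most $\beta_j$ and $\beta_{j'}$. By expansion, the covariance is at most $2^{-|j-j'|}\beta_j\beta_{j'}$. Therefore
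$$\operatorname{Var}\langle\zeta,y\rangle_S\le\sum_{j,j'}2^{-|j-j'|}\beta_j\beta_{j'}\le\frac{3K_0^2}s\|y\|_S^2.$$

Let $\hat f$ be the average of $q$ independent copies of $\zeta$. Its residual is dominated by $\sigma_t^2=\frac{3K_0^2}{qs}\mathbf 1_{a<t\le b}$, and $\eta(\sigma)^2\le3K_0^2/(aqs)$. The lemma follows with $C_0=\max(16\Delta,3K_0)$. ∎

## C The Filter Smoothing Loss as a Norm

Let $f$ have order at most $K$, and let $x_j=\cos\frac{(2j+1)\pi}{2(K+1)}$ for $0\le j\le K$. Reversing the order of these points does not change $L_s$. We have
$$f(x_j)-f(x_{j-1})=-2\sum_{t=1}^Kc_t\sin\frac{\pi t}{2(K+1)}\,\sin\frac{\pi tj}{K+1}.$$
The vectors $\big(\sin\frac{\pi tj}{K+1}\big)_{j=1}^K$, for $1\le t\le K$, are orthogonal with squared norm $(K+1)/2$. Hence
$$L_s(f)=2(K+1)\sum_{t=1}^Kc_t^2\sin^2\frac{\pi t}{2(K+1)}.$$
Since $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$,
$$2\sum_tt^2c_t^2\le(K+1)L_s(f)\le\frac{\pi^2}2\sum_tt^2c_t^2.$$
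Together with $t^2\le(t+1)^2\le4t^2$ for $t\ge1$, this proves (1). ∎
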